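\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,times}
\usepackage[margin=1.2in]{geometry}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\newcommand{\hby}{\hat{\mathbf{y}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Often Must a Preference Learner Be Retrained?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of infrequent retraining in online learning with preference feedback. Contexts are i.i.d., and the user answers each presented object with one that closes at least a fraction $\alpha$ of its utility gap. For every schedule of retrainings or delays, the minimax regret equals the value of an explicit convex program, up to universal constants. It is attained by a perceptron that replays the feedback log. The common rule of retraining whenever the data have grown by a factor $\rho$ turns out to have two sharp thresholds. It preserves the dimension-free $\sqrt T$ regret if and only if $\rho(1-\alpha)^2<1$. In dimension $N$, it permits regret $O(\sqrt N)$ at all horizons if $\rho(1-\alpha)<1$, and forces regret $e^{\Omega(N)}$ if $\rho(1-\alpha)>1$.
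\end{abstract}

\section{Introduction}

A deployed search engine is seldom updated after each query. It logs feedback, and is rebuilt from the log now and then. Shivaswamy and Joachims \cite{SJ11} met this issue when they introduced online learning with preference feedback. Their experiments compare two systems:
\begin{description}
\item[Preference Perceptron:] It is updated in every round, and its total regret is $O(\sqrt T/\alpha)$ under $\alpha$-informative feedback.
\item[Ranking SVM:] It is retrained each time the log has grown by 10\%. It does worse, and the authors remark that more frequent training might help.
\end{description}
Is the 10\% rule itself a handicap? In stochastic bandit problems, such geometric rules lose only a constant factor \cite{APS11}, and even sparser ones can suffice \cite{PRCS16}. Preference feedback is different, because the user merely improves on what she is shown. A stale model therefore collects worse data. We show that the 10\% rule preserves the $\sqrt T$ rate exactly when $\alpha>1-1/\sqrt{1.1}\approx0.0465$. This follows from a formula that covers all schedules.

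The only earlier bound we know for infrequent updates in this model is $O(\sqrt{kT}/\alpha)$ for batches of size $k$ \cite{SJ12}. For contexts in random order we improve it to $O((k+\sqrt T)/\alpha)$, which is optimal. With an update in every round, recent work on inverse optimization achieves regret $O(\sqrt N)$ in dimension $N$ \cite{Sak26a,Gup26,Sak26b}. We determine when this survives geometric retraining. Closest in spirit are Kim et al.\ \cite{Kim26}, who prove geometric convergence of batched on-policy training under Bradley--Terry feedback and coverage assumptions, and Misra et al.\ \cite{Mis26}, who study a stochastic model of user edits. Our user is adversarial, subject only to being $\alpha$-informative. It is familiar from other problems that delay acts additively on stochastic data \cite{JGS13} and multiplicatively on adversarial data \cite{WO02}. Our lower bounds reveal hidden directions one stage at a time, a device from parallel optimization \cite{Nem94}. Related limits are known for parallel boosting \cite{KL24}.

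Below we define the model, give the algorithm and the minimax theorem, and then evaluate the regret of particular schedules. The longer proofs are in the appendices.

\section{Preference Learning on a Schedule}

In round $t=1,\dots,T$ the learner sees a context $\bx_t$ and presents $\by_t\in\mathcal Y$, and the user returns $\bby_t\in\mathcal Y$. As in \cite{SJ11}, utility is $U(\bx,\by)=\bw^{*\top}\phi(\bx,\by)$ for a known feature map $\phi$ and an unknown $\bw^*\in\mathbf R^N$. We scale so that $\|\phi\|\le1$ and $\|\bw^*\|\le1$. Maxima over $\mathcal Y$ are assumed to be attained, and ties are broken by a fixed rule. Define the gap and the expected \emph{total} regret by
\[
r(\bx,\by)=\max_{\by'}U(\bx,\by')-U(\bx,\by)\in[0,2],
\qquad
\Reg_T=\E\sum_{t=1}^Tr(\bx_t,\by_t).
\]
Throughout, $\alpha\in(0,1]$ and $\beta=1-\alpha$. Feedback is \emph{$\alpha$-informative} with slacks $\xi_t\ge0$ if
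\begin{equation}\label{eq:inf}
r(\bx_t,\bby_t)\le\beta\,r(\bx_t,\by_t)+\xi_t .
\end{equation}
This is the condition of \cite{SJ11}, written as an inequality as in \cite{SJ12}. We take $\xi_t=0$ except where slacks are displayed. The user may be adaptive and randomized, but does not see future contexts or the learner's future random draws.

Contexts are i.i.d.\ from an unknown distribution. Our upper bounds need only exchangeability, so they also cover a randomly permuted pool of queries, as in the experiments of \cite{SJ11}.

A \emph{schedule} is a nondecreasing integer sequence $\sigma(1),\dots,\sigma(T)$ with $0\le\sigma(t)<t$, fixed in advance. The object $\by_t$ may depend on $\bx_1,\dots,\bx_t$ and on private randomness, but only on the feedback $\bby_1,\dots,\bby_{\sigma(t)}$. A \emph{batch} is a maximal interval of rounds on which $\sigma$ is constant. For example, retraining after rounds $t_1<t_2<\cdots$ means that $\sigma(t)=t_{j-1}$ on the $j$th batch $(t_{j-1},t_j]$, where $t_0=0$. A delay of $k\ge1$ rounds means $\sigma(t)=\max\{t-k,0\}$.

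Let $M(\sigma,\alpha)$ be the minimax value of $\Reg_T$, where the worst case ranges over feature maps of any dimension, context distributions, vectors $\bw^*$ and $\alpha$-informative users.

\section{Algorithm}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.82\textwidth}
\begin{algorithmic}
\STATE Input: step sizes $c_s\ge0$. Set $\bw_0=\bw_1=\mathbf 0$.
\FOR{each batch, with first round $t$}
\FOR{each $s\le\sigma(t)$ not yet replayed, in increasing order}
\STATE $\hby_s\leftarrow\argmax_{\by}\bw_s^\top\phi(\bx_s,\by)$
\STATE $\bw_{s+1}\leftarrow\bw_s+c_s\,(\phi(\bx_s,\bby_s)-\phi(\bx_s,\hby_s))$
\ENDFOR
\STATE Draw $J\in\{0,\dots,\sigma(t)+1\}$ from a preset distribution
\STATE In each round $u$ of the batch, present $\by_u\leftarrow\argmax_{\by}\bw_J^\top\phi(\bx_u,\by)$
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{Replay Perceptron.}\label{fig:alg}
\end{figure}

The algorithm in Figure~\ref{fig:alg} departs from the Preference Perceptron in two ways. First, it compares the feedback with the object $\hby_s$ that the current iterate \emph{would have} presented, and ignores the object that was presented. In effect it treats feedback as a demonstration, as in \cite{Col02,AN04,BPS17}. Second, it deploys a random past iterate, as in online-to-batch conversion \cite{CCG04}. It replays each log entry once and uses one weight vector per batch.

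The step sizes come from a convex program. For $c=(c_0,\dots,c_T)$ put
\[
C_s=\sum_{i=0}^sc_i,\qquad D_t=\sum_{u=1}^t(1+\beta c_u),
\]
and define
\begin{equation}\label{eq:V}
V(\sigma,\alpha)=\min\bigl\{\|c\|_2:\ c\ge0,\ \ D_t\le C_{\sigma(t)}\text{ for }t=1,\dots,T\bigr\}.
\end{equation}
The point $(T,0,\dots,0)$ is always feasible. One can read $c_s$ as the reliance placed on the feedback of round $s$, and $c_0$ as the reliance on the untrained model. An error in round $u$ counts $1+\beta c_u$ times: once for the current user, and $\beta c_u$ times through the part that survives in her feedback. The constraints say that this demand must be met by feedback that is already visible.

Given a feasible $c$, the index for a batch $(p,q]$ is drawn as
\begin{equation}\label{eq:J}
J=\min\{s:C_s\ge Z\},\qquad Z\text{ uniform on }(D_p,D_q].
\end{equation}
Feasibility guarantees $J\le\sigma(q)$.

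\begin{theorem}\label{thm:main}
For every $T$, every schedule $\sigma$ and every $\alpha\in(0,1]$,
\[
\tfrac17\,V(\sigma,\alpha)\le M(\sigma,\alpha)\le3\,V(\sigma,\alpha).
\]
More precisely, for any feasible $c$, the Replay Perceptron with rule \eqref{eq:J} satisfies
\[
\Reg_T\le2\sqrt2\,\|c\|_2+\sum_{s=1}^Tc_s\,\E\xi_s .
\]
The lower bound holds even if the learner knows $\alpha$, $T$ and the context distribution.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The lower bound turns a solution of the dual of \eqref{eq:V} into a user. Part of each improvement she makes is tied to the current context, and the learner cannot carry that part over to a new one. Later feedback then starts from the degraded object, so these losses compound from one retraining to the next.

\section{Retraining Schedules}

We now apply Theorem~\ref{thm:main}. The symbol $\asymp$ denotes equality up to constant factors.

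\paragraph{Geometric retraining}
For $\rho>1$, the \emph{$\rho$-schedule} retrains after rounds $t_1=1$ and $t_{j+1}=\lceil\rho t_j\rceil$. The baseline of \cite{SJ11} corresponds to $\rho=1.1$.

\begin{theorem}\label{thm:geo}
Fix $\rho>1$ and $\alpha\in(0,1]$, and let $\sigma$ be the $\rho$-schedule.

(a) As $T\to\infty$, with constants depending on $\rho$ and $\alpha$,
\[
M(\sigma,\alpha)\asymp
\begin{cases}
\sqrt T&\text{if }\rho\beta^2<1,\\
\sqrt{T\log T}&\text{if }\rho\beta^2=1,\\
T^{\,1-\ln(1/\beta)/\ln\rho}&\text{if }\rho\beta^2>1.
\end{cases}
\]

(b) Run the Replay Perceptron with $c_s=1$, and in batch $i$ take $J=\lceil Z/\rho\rceil$ with $Z$ uniform on the real interval $(t_{i-1},t_i]$. Then for $t_j<T\le t_{j+1}$,
\[
\Reg_T\le2\rho\sum_{i=0}^j(\rho\beta)^i\Bigl(1+\sqrt{T/\rho^i}\Bigr).
\]
\end{theorem}

The learner in (b) knows neither $\alpha$ nor $T$. Since $\rho^j\asymp T$, it attains the rates in (a), except for a factor $\sqrt{\log T}$ when $\rho\beta^2=1$. Below the threshold its bound is $\bigl(2\rho/(1-\beta\sqrt\rho)+o(1)\bigr)\sqrt T$.

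Consider $\alpha=0.1$, the weaker user simulated in \cite{SJ11}. Under the 10\% rule the leading constant is below $40$. The guarantee of the Preference Perceptron, updated in every round, has constant $20$. If one instead retrains when the log doubles, no algorithm improves on order $T^{0.84}$.

\paragraph{Fixed dimension}
When every round brings an update, regret in dimension $N$ can be bounded independently of $T$. Keeping this bound small requires a stricter condition on $\rho$.

\begin{theorem}\label{thm:dim}
Consider the $\rho$-schedule in dimension $N$.

(a) If $\rho\beta<1$, some learner has $\Reg_T\le324\,\rho\,\lceil\sqrt N\rceil/(1-\rho\beta)^2$ for all $T$.

(b) If $\rho\beta>1$, there is $\gamma=\gamma(\rho,\alpha)>0$ such that, for all large $N$, there are a horizon $T$ and a problem with a single context on which every learner has worst-case regret at least $e^{\gamma N}$.
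\end{theorem}

For the 10\% rule this second threshold is $\alpha=1/11$. The order $\sqrt N$ in (a) is optimal, by the usual example. Draw contexts uniformly from $\{1,\dots,N\}$, let $\phi(i,\pm1)=\pm\be_i$, give $\bw^*$ random entries $\pm1/\sqrt N$, and let the user return the optimum. Each of the first $\lceil N/2\rceil$ contexts is new with probability at least $1/2$, and a new context costs $1/\sqrt N$ in expectation.

\paragraph{Fixed batches and fixed budgets}
The same program settles two other natural constraints.

\begin{corollary}\label{cor:other}
(a) For batches of size $k$, or for delay $k$, we have $M\asymp\min\{T,(k+\sqrt T)/\alpha\}$ with universal constants.

(b) For $\alpha<1$, the best schedule with at most $B$ retrainings has $M\asymp\beta^BT+\sqrt T$, with constants depending only on $\alpha$.
\end{corollary}

Theorem~\ref{thm:geo} and Corollary~\ref{cor:other} are proved in Appendix~\ref{app:sched}, and Theorem~\ref{thm:dim} in Appendix~\ref{app:dim}.

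\paragraph{The role of randomness}
Call a learner \emph{deterministic linear} if, in each batch, it presents $\argmax_\by\bw^\top\phi(\bx,\by)$ for one vector $\bw$ computed deterministically from the visible log.

\begin{proposition}\label{prop:det}
With $B$ retrainings, regret $T/\sqrt{B+1}$ can be forced (a) on every deterministic linear learner, using a single context, if $\alpha<1$; and (b) on every learner, if the order of the contexts is adversarial.
\end{proposition}

\begin{proof}
(a) Take $n>(B+1)/\beta$ objects with features $\be_1,\dots,\be_n$, and a last object with feature $\frac1n\sum_i\be_i$. Break ties toward the smallest index, so that the last object is never presented. Let the user always return the last object. This determines the set $I$ of presented objects, and $|I|\le B+1$. Put $\bw^*=-(B+1)^{-1/2}\sum_{i\in I}\be_i$. Every presented object has gap $(B+1)^{-1/2}$, and the gap of the feedback is $|I|/n\le\beta$ times that.

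(b) Repeat context $j$ throughout batch $j$, with $\phi(j,\pm1)=\pm\be_j$. Give $\bw^*$ random entries $\pm(B+1)^{-1/2}$ and return the optimum. Every round costs $(B+1)^{-1/2}$ in expectation.
\end{proof}

Thus the batch perceptron of \cite{SJ12} can suffer regret $\Omega(\sqrt{kT})$ even on i.i.d.\ contexts. Likewise, a deterministically trained SVM on a $\rho$-schedule has worst-case regret $\Omega(T/\sqrt{\log T})$ for every $\alpha<1$.

\section{Conclusions}

One convex program gives the price of any retraining schedule under preference feedback, and a perceptron that replays the log achieves it. Geometric retraining is safe only when the growth factor is matched to the quality of the feedback. These are worst-case statements about expected regret on schedules fixed in advance, and we have not tested them on search data. The boundary case $\rho\beta=1$ of Theorem~\ref{thm:dim} remains open.

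\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper bound}

For the analysis, continue the replay through round $T$, so that $\bw_s$ and $\hby_s$ are defined for all $s\le T$. Write
\[
\ell_t=\E\,r(\bx_t,\by_t),\qquad\hat\ell_s=\E\,r(\bx_s,\hby_s),\qquad\hat\ell_0=\hat\ell_1,
\]
and let $J_t$ be the index in use in round $t$.

\begin{lemma}\label{lem:replay}
For any step sizes and index distributions, and all $t,n\le T$,
\begin{gather}
\ell_t=\sum_s\Pr(J_t=s)\,\hat\ell_s,\label{eq:transfer}\\
\sum_{s=1}^nc_s\bigl(\hat\ell_s-\beta\ell_s-\E\xi_s\bigr)\le2\Bigl(\sum_{s=1}^nc_s^2\Bigr)^{1/2}.\label{eq:perc}
\end{gather}
\end{lemma}

\begin{proof}
Let $1\le s\le\sigma(t)+1$, so that $s\le t$. The vector $\bw_s$ is determined by $\bx_1,\dots,\bx_{s-1}$ and by the coins of the learner and the user in rounds before $s$. Those rounds precede the batch of $t$, so $J_t$ is independent of $(\bw_s,\bx_t)$. By exchangeability, $(\bw_s,\bx_t)$ has the same law as $(\bw_s,\bx_s)$. Since $\bw_0=\bw_1$, this proves \eqref{eq:transfer}.

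Let $\Delta_s=\phi(\bx_s,\bby_s)-\phi(\bx_s,\hby_s)$. The choice of $\hby_s$ gives $\bw_s^\top\Delta_s\le0$. As in \cite{SJ11}, it follows that $\|\bw_{n+1}\|^2\le4\sum_{s=1}^nc_s^2$. By \eqref{eq:inf},
\[
\bw^{*\top}\Delta_s=r(\bx_s,\hby_s)-r(\bx_s,\bby_s)\ge r(\bx_s,\hby_s)-\beta\,r(\bx_s,\by_s)-\xi_s .
\]
Now use $\sum_{s=1}^nc_s\bw^{*\top}\Delta_s=\bw^{*\top}\bw_{n+1}\le\|\bw_{n+1}\|$ and take expectations.
\end{proof}

Set $C_{-1}=0$. Under rule \eqref{eq:J}, the sum of $(1+\beta c_t)\Pr(J_t=s)$ over a batch $(p,q]$ equals the length of $(D_p,D_q]\cap(C_{s-1},C_s]$. The intervals $(D_p,D_q]$ are disjoint, so the sum over all rounds is at most $c_s$. Since $0\le\hat\ell_s\le2$, Lemma~\ref{lem:replay} gives
\[
\sum_{t=1}^T(1+\beta c_t)\ell_t\le\sum_{s=0}^Tc_s\hat\ell_s
\le2c_0+\beta\sum_{s=1}^Tc_s\ell_s+\sum_{s=1}^Tc_s\E\xi_s+2\Bigl(\sum_{s=1}^Tc_s^2\Bigr)^{1/2}.
\]
The terms containing $\beta$ cancel. Finally, $c_0+(\sum_{s\ge1}c_s^2)^{1/2}\le\sqrt2\,\|c\|_2$, which proves the upper bound.

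\subsection{The dual program}

Let $\tau(s)=\min\{t:\sigma(t)\ge s\}$ be the round in which feedback $s$ becomes visible, or $T+1$ if there is none. In particular $\tau(0)=1$ and $\tau(T)=T+1$. A \emph{profile} is a sequence $b_1\ge\dots\ge b_T\ge b_{T+1}=0$. Its cost vector $a$ has entries
\[
a_0=b_1,\qquad a_s=\max\{b_{\tau(s)}-\beta b_s,\,0\}\quad(1\le s\le T).
\]

\begin{lemma}\label{lem:dual}
Every profile satisfies $\sum_tb_t\le V\|a\|_2$. Some profile has $\|a\|_2=1$ and $\sum_tb_t=V$.
\end{lemma}

\begin{proof}
Profiles correspond to multipliers $\lambda_t=b_t-b_{t+1}\ge0$. Exchanging the order of summation gives
\begin{equation}\label{eq:lagr}
\sum_{t=1}^T\lambda_t(C_{\sigma(t)}-D_t)=c_0b_1+\sum_{s=1}^Tc_s(b_{\tau(s)}-\beta b_s)-\sum_{t=1}^Tb_t .
\end{equation}
Let $c$ be optimal in \eqref{eq:V}. The left side is nonnegative, so $\sum_tb_t\le c^\top a\le V\|a\|_2$.

The same $c$ minimizes $\frac12\|c\|_2^2$ under linear constraints. The Karush--Kuhn--Tucker conditions therefore supply $\lambda\ge0$ for which $c=a$ and the left side of \eqref{eq:lagr} vanishes. The corresponding profile has $\|a\|_2=V$ and $\sum_tb_t=V^2$. Divide it by $V>0$.
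\end{proof}

\subsection{Lower bound}

Fix a profile with $\|a\|_2=1$ and $\sum_tb_t=V$. For $1\le i\le T$ let $d_i=b_{\tau(i-1)}-b_{\tau(i)}\ge0$. Then
\[
\sum_{i\le s}d_i=b_1-b_{\tau(s)},\qquad\sum_{i\le T}d_i=b_1>0 .
\]

\paragraph{The instance.}
Let $K$ and $L$ be large integers. Contexts $\bx=(x_1,\dots,x_L)$ are uniform on $\{1,2,3\}^L$. An object is a tuple $\by=(s,g_1,\dots,g_s,z)$, consisting of a \emph{level} $s\in\{1,\dots,T\}$, guesses $g_i\in\{1,\dots,K\}$ and signs $z\in\{\pm1\}^L$. Draw keys $\kappa_i\in\{1,\dots,K\}$ and signs $\theta_{s,l,v}\in\{\pm1\}$ independently and uniformly, for $i,s\le T$, $l\le L$ and $v\le3$. With $\be_{i,g}$, $\be_s$ and $\be_{s,l,v}$ all orthonormal, set
\begin{align*}
\phi(\bx,\by)&=\sum_{i\le s}\sqrt{d_i/b_1}\;\be_{i,g_i}+\be_s+\frac1{\sqrt L}\sum_lz_l\,\be_{s,l,x_l},\\
\bw^*&=\sum_{i=1}^T\sqrt{d_ib_1}\;\be_{i,\kappa_i}-\sum_{s=1}^Ta_s\be_s+\frac2{\sqrt L}\sum_{s=1}^T\sum_{l,v}a_s\theta_{s,l,v}\,\be_{s,l,v}.
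\end{align*}
Then $\|\phi\|^2\le3$ and $\|\bw^*\|^2=b_1^2+13\sum_{s\ge1}a_s^2\le13$. We rescale at the end. The utility is
\begin{equation}\label{eq:hardU}
U(\bx,\by)=\sum_{i\le s}d_i\,\mathbf 1[g_i=\kappa_i]+a_s\Bigl(\frac2L\sum_lz_l\theta_{s,l,x_l}-1\Bigr).
\end{equation}

Let $\by^{(s)}(\bx)$ be the object of level $s$ with $g_i=\kappa_i$ and $z_l=\theta_{s,l,x_l}$ throughout. It is best in its level, and its utility is
\[
b_1-b_{\tau(s)}+a_s=b_1-\min\{b_{\tau(s)},\beta b_s\}.
\]
Hence the optimal utility is $b_1$, attained by $\by^{(T)}(\bx)$, and $r(\bx,\by^{(s)}(\bx))\le\beta b_s$.

\paragraph{The user.}
In round $t$ she returns $\by^{(t)}(\bx_t)$ if $r(\bx_t,\by_t)\ge b_t$, and the optimum $\by^{(T)}(\bx_t)$ otherwise. In both cases \eqref{eq:inf} holds with $\xi_t=0$.

\paragraph{The regret.}
Fix a learner. Consider an auxiliary run, with the same contexts and coins, in which the feedback of round $t$ is always $\by^{(t)}(\bx_t)$. By Hoeffding's inequality, outside an event of probability $T^2e^{-2L/225}$, the contexts of any two distinct rounds agree in at most $2L/5$ coordinates. Fix such contexts and the learner's coins.

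Fix $t$ and condition on $\bby_1,\dots,\bby_{\sigma(t)}$. This determines $\by_t=(s,g_1,\dots,g_s,z)$. We bound the two terms of \eqref{eq:hardU}.
\begin{itemize}
\item The keys $\kappa_i$ with $i>\sigma(t)$ are still uniform. Except with probability $T/K$, none of them is guessed correctly.
\item The signs $\theta_{s,l,x_{t,l}}$, $l\le L$, are still independent and uniform, apart from those revealed by $\bby_s$. A sign is revealed only if $s\le\sigma(t)$ and $x_{t,l}=x_{s,l}$, so at most $2L/5$ are. By Hoeffding's inequality, except with probability $e^{-L/200}$, the other coordinates contribute at most $L/10$ to $\sum_lz_l\theta_{s,l,x_{t,l}}$. That sum is then at most $L/2$, and the second term of \eqref{eq:hardU} is nonpositive.
\end{itemize}
Outside these exceptions, since $\tau(\sigma(t))\le t$,
\[
U(\bx_t,\by_t)\le\sum_{i\le\sigma(t)}d_i=b_1-b_{\tau(\sigma(t))}\le b_1-b_t .
\]

Choose $K$ and $L$ so that $T^2e^{-2L/225}+T^2/K+Te^{-L/200}\le1/10$. With probability at least $9/10$, the auxiliary run has $r(\bx_t,\by_t)\ge b_t$ for all $t$. On this event, induction on $t$ shows that the true run coincides with it. The expected regret of the true run is therefore at least $0.9\,V$, and this remains so for some fixed $(\kappa,\theta)$. Dividing $\phi$ by $\sqrt3$ and $\bw^*$ by $\sqrt{13}$ preserves \eqref{eq:inf}, and leaves regret at least $0.9\,V/\sqrt{39}>V/7$. \qed

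\section{Proofs of Theorem~\ref{thm:geo} and Corollary~\ref{cor:other}}\label{app:sched}

We begin with general estimates. By \eqref{eq:V}, $V$ cannot decrease when $\beta$ grows or the horizon is extended. The profile $b_1=\dots=b_T=1$ has $a_0=1$ and $a_s\le\alpha$ for $s\ge1$. By Lemma~\ref{lem:dual}, every schedule therefore has
\begin{equation}\label{eq:low1}
V\ge\frac T{1+\alpha\sqrt T}.
\end{equation}

Now suppose that we retrain after rounds $t_1<\dots<t_{m-1}$, that $t_m=T$, and write $n_j=t_j-t_{j-1}$. The profile equal to $\beta^{j-1}$ on batch $j$ (with $0^0=1$) has $a=(1,0,\dots,0)$. Hence
\begin{equation}\label{eq:low2}
V\ge\beta^{m-1}T .
\end{equation}
For an upper bound put $h_m=0$ and $h_{j-1}=n_j+\beta h_j$. Take $c_0=h_0$, and $c_s=h_j/n_j$ on batch $j$. For $t$ in batch $j$,
\[
D_t\le\sum_{i=1}^j(n_i+\beta h_i)=\sum_{i=0}^{j-1}h_i=C_{\sigma(t)} .
\]
So $c$ is feasible, and $V^2\le h_0^2+\sum_{j=1}^mh_j^2/n_j$.

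Suppose in addition that $t_{j+1}=\lceil\rho t_j\rceil$, with any $t_1\ge1$. Then $t_j\asymp n_j\asymp t_1\rho^j$, with constants depending only on $\rho$. If $\rho\beta>1$, then $h_j=\sum_{i>j}\beta^{i-j-1}n_i=O(\beta^{m-j}T)$, and so
\begin{equation}\label{eq:up}
V^2=O\Bigl(\beta^{2m}T^2+T\sum_{j=1}^m(\rho\beta^2)^{m-j}\Bigr),
\end{equation}
with a constant depending only on $\rho$ and $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:geo}(a)]
By monotonicity in the horizon, we may assume $T=t_m\asymp\rho^m$. Then $\beta^mT\asymp T^{1-\ln(1/\beta)/\ln\rho}$ for $\beta>0$. If $\rho\beta>1$, all three upper bounds follow from \eqref{eq:up}. If $\rho\beta\le1$, increase $\beta$ to $\rho^{-3/4}$, for which \eqref{eq:up} gives $V=O(\sqrt T)$.

The first and third lower bounds are \eqref{eq:low1} and \eqref{eq:low2}. If $\rho\beta^2=1$, let $b_t=(j+1/\alpha)\beta^j$ on batch $j$. The ratio between consecutive values is at most $\beta(1+\alpha)\le1$, so this is a profile. It has $a_0=O(1)$, and $a_s\le\beta^{j+1}$ on batch $j$. Thus
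\[
\|a\|_2^2=O\Bigl(1+\sum_{j=1}^m\rho^j\beta^{2j}\Bigr)=O(m),
\qquad
\sum_tb_t\ge m\beta^mT\asymp m\sqrt T .
\]
Lemma~\ref{lem:dual} gives $V=\Omega(\sqrt{mT})=\Omega(\sqrt{T\log T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}(b)]
In batch $i$ we have $Z\le t_i\le\rho t_{i-1}+1$. Hence $1\le J\le t_{i-1}+1$, and the rule is admissible. The sum of $\Pr(J_t=s)$ over batch $i$ is the length of $(t_{i-1},t_i]\cap(\rho(s-1),\rho s]$. The sum over all rounds is therefore at most $\rho$. By \eqref{eq:transfer}, for every $T$,
\begin{equation}\label{eq:stale}
\Reg_T\le\rho\sum_{s=1}^{\sigma(T)+1}\hat\ell_s\le\rho\Bigl(2+\sum_{s=1}^{\sigma(T)}\hat\ell_s\Bigr).
\end{equation}
Combining this with \eqref{eq:perc} gives
\[
\Reg_T\le\rho\beta\,\Reg_{\sigma(T)}+2\rho\bigl(1+\sqrt{\sigma(T)}\bigr).
\]
Apply this at the horizons $T,t_j,t_{j-1},\dots,t_1$ in turn, and use $\Reg_0=0$ and $t_{j-i}\le T/\rho^i$.
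\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
(a) Both schedules have $\sigma(t)\ge t-k$. Take $c_0=k/\alpha$, and $c_s=1/\alpha$ for $s\ge1$. Then $D_t=t/\alpha\le C_{\sigma(t)}$, so $V\le(k+\sqrt T)/\alpha$. Also $V\le T$.

In both schedules, feedback from a block $(ik,(i+1)k]$ becomes visible only in later blocks. So the profile $b_t=\beta^{\lfloor(t-1)/k\rfloor}$ has $a=(1,0,\dots,0)$. It satisfies $b_t\ge1-\alpha(t-1)/k$ for $t\le T$, which gives $V\ge\frac12\min\{T,k/(2\alpha)\}$. Together with \eqref{eq:low1}, this proves the claim.

(b) The lower bound follows from \eqref{eq:low1} and \eqref{eq:low2}. For the upper bound take $\rho=\beta^{-3/2}$, so that $\rho\beta>1>\rho\beta^2$. Let $t_1=\lceil T\rho^{-B}\rceil$ and $t_{j+1}=\lceil\rho t_j\rceil$, and let $m$ be least with $t_m\ge T$. Then $m\le B+1$ and $t_m\asymp T$. Extending the horizon to $t_m$ and applying \eqref{eq:up} gives $V=O(\beta^mT+\sqrt T)$.

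If $T\rho^{-B}\ge1$, then $T\le t_m=O(T\rho^{m-B})$, so $m\ge B-O(1)$, as required. Otherwise $t_1=1$, and Theorem~\ref{thm:geo}(a) gives $V=O(\sqrt T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\begin{proof}[Proof of (a)]
We use the following result of Sakaue \cite[Theorem~2]{Sak26b}. For each $\varepsilon\in(0,1]$ there is a deterministic online algorithm that chooses $\bw_s$ in the unit ball of $\mathbf R^N$ and then receives an arbitrary $\bg_s$ with $\|\bg_s\|\le1$. For all $n$ and all $\bu$ with $\|\bu\|\le1$, the numbers $q_s=\bg_s^\top(\bw_s-\bu)$ satisfy
\[
\sum_{s=1}^n\bigl(2q_s-\varepsilon|q_s|\bigr)\le\frac{20\lceil\sqrt N\rceil}\varepsilon .
\]

Use this algorithm in place of the perceptron update in Figure~\ref{fig:alg}, with $\bg_s=\frac12(\phi(\bx_s,\hby_s)-\phi(\bx_s,\bby_s))$. Draw $J$ as in Theorem~\ref{thm:geo}(b). The vector $\bw_s$ still depends only on rounds before $s$, so \eqref{eq:transfer} and \eqref{eq:stale} remain valid.

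Take $\bu=\bw^*$, and write $\hat r_s=r(\bx_s,\hby_s)$ and $\bar r_s=r(\bx_s,\bby_s)$. Since $\bg_s^\top\bw_s\ge0$, we have $q_s\ge(\hat r_s-\bar r_s)/2$. The map $q\mapsto2q-\varepsilon|q|$ is increasing, so
\[
2q_s-\varepsilon|q_s|\ge(1-\varepsilon/2)\,\hat r_s-(1+\varepsilon/2)\,\bar r_s .
\]
Sum this, apply \eqref{eq:inf}, and use $(1+\varepsilon/2)/(1-\varepsilon/2)\le1+2\varepsilon$ to get
\[
\sum_{s=1}^n\hat\ell_s\le(1+2\varepsilon)\,\beta\,\Reg_n+\frac{40\lceil\sqrt N\rceil}\varepsilon .
\]
Let $\delta=1-\rho\beta$ and $\varepsilon=\delta/4$, so that $\rho\beta(1+2\varepsilon)\le1-\delta/2$. By \eqref{eq:stale} and $\Reg_{\sigma(T)}\le\Reg_T$,
\[
\Reg_T\le(1-\delta/2)\,\Reg_T+2\rho+160\,\rho\lceil\sqrt N\rceil/\delta .
\]
Rearranging proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
There is one context, $\mathcal Y$ is the unit sphere of $\mathbf R^N$, and $\phi(\bx,\by)=\by$. Choose $\varepsilon\in(0,1/2)$ so that $q=\beta(1-\varepsilon^2)$ satisfies $\rho q>1$. Let $m$ be the largest integer with $m\le N/2$ and $t_m\le\frac12e^{N\varepsilon^2/4}$, and set $T=t_m$. Since $t_m\asymp\rho^m$, we have $m=\Omega(N)$.

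Draw a uniformly random orthonormal system $\bu_1,\dots,\bu_{m+1}$, and put
\[
\bp_j=\sum_{i=1}^j\sqrt{q^{i-1}-q^i}\;\bu_i,\qquad\bw^*=\bp_m+\sqrt{q^m}\,\bu_{m+1}.
\]
Then $\|\bw^*\|=1$. For $j\ge1$ the object $\bp_j/\|\bp_j\|$ has gap $G(q^j)$, where $G(f)=1-\sqrt{1-f}$. In batch $j$ the user returns this object if doing so is $\alpha$-informative, and returns $\bw^*$ otherwise.

Consider the auxiliary run in which she always returns $\bp_j/\|\bp_j\|$ in batch $j$. For a round $t$ of batch $j$, condition on the learner's coins and on $\bu_1,\dots,\bu_{j-1}$. This determines $\by_t$. Write $\by_t=\by^\parallel+\by^\perp$, where $\by^\parallel$ lies in the span of $\bu_1,\dots,\bu_{j-1}$ and $\by^\perp$ is orthogonal to it. The vector $\bw^*-\bp_{j-1}$ is uniform on the sphere of radius $\sqrt{q^{j-1}}$ in the orthogonal complement, whose dimension is at least $N/2$.

A uniform unit vector in $\mathbf R^n$ has inner product above $\varepsilon$ with a fixed unit vector with probability at most $e^{-n\varepsilon^2/2}$ \cite[Lemma~2.2]{Ball97}. Hence, except with probability $e^{-N\varepsilon^2/4}$,
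\[
\bw^{*\top}\by_t\le\sqrt{1-q^{j-1}}\,\|\by^\parallel\|+\varepsilon\sqrt{q^{j-1}}\,\|\by^\perp\|
\le\sqrt{1-(1-\varepsilon^2)q^{j-1}}=\sqrt{1-q^j/\beta}.
\]
In that case the gap of $\by_t$ is at least $G(q^j/\beta)$. This is at least $G(q^j)/\beta$, because $G$ is convex and $G(0)=0$. So the auxiliary feedback in round $t$ is $\alpha$-informative.

By the choice of $T$, this happens in all rounds with probability at least $1/2$. The true run then coincides with the auxiliary one, and every round has gap at least $G(q^m)\ge q^m/2$. Since $T\ge\rho^{m-1}$, the expected regret is at least $(\rho q)^m/(4\rho)=e^{\Omega(N)}$. Some fixed choice of $\bu_1,\dots,\bu_{m+1}$ attains this bound.
\end{proof}

\end{document}
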